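# Linear Functional Estimation under Unknown Multiplicative Error for Minimum-Phase Signals and Errors: Minimax Rates in Both Sample Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $N$ copies of $Y=X\varepsilon$ and $M\ge0$ copies of the error $\varepsilon$, whose law is unknown. We estimate the density of $X$, one of its derivatives, or its survival function at an interior point. The risk bounds of Johannes and Siebel (2026) contain a term of order at least $1/M$. We determine how far this term can be reduced on nonparametric classes containing their Beta–Pareto example.

In these classes $X$ is bounded above, $\varepsilon$ is bounded below, and both Mellin transforms, normalised by their endpoints, obey polynomial lower bounds on a half-plane. We also assume small power moments, a Sobolev smooth signal density with an expansion at its endpoint, and knowledge of either this endpoint or $\mathbb E\ln\varepsilon$.

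Apart from one exceptional degree of ill-posedness, we find the minimax rate for all $N$ and $M$. The known-error rate is attainable without any error sample exactly when the order of the signal's endpoint does not exceed an explicit threshold. Beyond it, the additional term can be of smaller order than $1/M$, for example $(NM)^{-1/2}$. If $\varepsilon$ is replaced by $1/\varepsilon$, no estimator has maximal risk of smaller order than $1/(M+1)$. Our estimator is a regularised Wiener–Hopf factorisation and uses the class parameters.

## 1 Introduction

Let $X$ and $\varepsilon$ be independent positive random variables with unknown densities $f$ and $f_\varepsilon$. The data are $N$ i.i.d. copies of
$$Y=X\varepsilon$$
and an independent sample of $M$ copies of $\varepsilon$. The target is $f^{(p)}(x_o)$ for an integer $p\ge0$, or the survival probability $S^X(x_o)$, which we label by $p=-1$. Special cases of the model are multiplicative censoring (Vardi, 1989) and the under-reporting of incomes (Krishnaji, 1970).

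For a signal of Mellin–Sobolev smoothness $s$ and an ordinary smooth error of order $b$, Johannes and Siebel (2026, Section 4.1) report a mean squared error of order
$$N^{-\frac{2(s-p)-1}{2(s+b)}}+M^{-\left(1\wedge\frac{2(s-p)-1}{2b}\right)}.\tag{1.1}$$
The first term is the rate for a known error law. The second is never below $1/M$.

Their ordinary smooth simulation has a structure that (1.1) does not use. The signal is Beta, hence bounded above, and the error is Pareto, hence bounded below. The two Mellin transforms are analytic and zero-free on opposite half-planes. The identity $\mathbb EY^z=\mathbb EX^z\,\mathbb E\varepsilon^z$ is therefore a Wiener–Hopf factorisation, and the $Y$-sample carries information about each factor separately. We ask what the error sample is still worth in this situation.

**Related Work and Contribution.** For a known error law, local estimation is treated by Belomestny and Goldenshluger (2020) and Brenner Miguel et al. (2023). Error samples are used for global loss by Neumann (1997), Johannes (2009) and Brenner Miguel et al. (2024), and for local loss by Comte and Lacour (2010) and Dattner et al. (2016). In these results the cost of the unknown error is at least of order $1/M$.

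Deconvolution without an error sample needs other structure. Butucea and Matias (2005) assume an error known up to scale, Delaigle and Hall (2016) a symmetric error, and Gassiat et al. (2022) a multivariate signal with dependent blocks.

We work on the classes of Assumption 2.2 below. Signal and error have Mellin transforms bounded below at polynomial orders $\beta\ge1$ and $b>1/2$ on opposite half-planes. The signal has smoothness $s>\max(\beta,p)+1/2$ apart from its endpoint terms. Put $q=1$ if the endpoint of $X$ is known and $q=2$ if $\mathbb E\ln\varepsilon$ is known. For $b\ne2q$ and a large enough class radius, we prove that the minimax mean squared error has order
$$\mathcal R_{N,M}:=N^{-\frac{2(s-p)-1}{2(s+b)}}+\min\Big\{N^{-\frac{2(s-\beta+q)+1}{2(s+b)}},\ \frac1M\Big(\frac MN\Big)^{\theta}\Big\},\qquad\theta:=\frac{(2q-b)_+}{2\beta+b-1}.\tag{1.2}$$
For $M=0$ the second entry of the minimum is $+\infty$. The main conclusions are the following.

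- The error sample is superfluous if and only if $\beta\le p+q+1$. This covers density estimation in the Beta–Pareto example when $\mathbb E\ln\varepsilon$ is known.
- For $b<2q$ and $M=o(N)$, the additional term is $o(1/M)$.
- Both gains disappear when the error is reflected to $1/\varepsilon$, although reflection preserves $|\mathbb E\varepsilon^{it}|$ (Theorem 4.1).

Splitting a logarithm by a Cauchy integral goes back to Wiener and Hopf (1931). In signal processing it is the cepstral separation of minimum- and maximum-phase factors (Oppenheim et al., 1968). We claim no novelty for identification by this route. Reading coefficients off the high-frequency expansion of a log-characteristic function is an idea of Belomestny and Reiß (2006) and Trabs (2014). Our contribution is the two-sample estimator and the matching risk bounds.

The results concern subclasses with the stated structure, not the full Mellin–Sobolev balls. We treat neither adaptation nor super smooth errors.

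**Outline.** Section 2 fixes the model and the classes. Section 3 constructs the estimator and proves (1.2). Section 4 treats reflected errors, and Section 5 returns to the Beta–Pareto example. Three technical lemmas and a weighted inequality are proved in the appendix.

## 2 Model Assumptions and Background

### 2.1 Orientations and Normalisations

Write $X=x_*e^{-U}$, where $U$ has a density $h$ on $(0,\infty)$. Let $V$ have a density $g$ on $(0,\infty)$. We distinguish two regimes.

- **(O) Opposite orientation:** $\varepsilon=\varepsilon_*e^{V}$.
- **(E) Equal orientation:** $\varepsilon=\varepsilon_*e^{-V}$.

A constant factor can be moved from $X$ to $\varepsilon$ without changing $Y$. We therefore impose one of two normalisations (N$q$), $q\in\{1,2\}$.

- **(N1)** The endpoint $x_*>x_o$ is a given number.
- **(N2)** The mean $\mu=\mathbb E\ln\varepsilon$ is a given number.

### 2.2 Linear Functionals and Smoothness Classes

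Put $u_o=\ln(x_*/x_o)$. Since $f(x)=h(\ln(x_*/x))/x$, the target is
$$\lambda=Q(\partial)h(u_o),\qquad Q(z)=\begin{cases}(-1)^px_o^{-p-1}(z+1)\cdots(z+p),&p\ge0,\\ 1/z,&p=-1.\end{cases}$$
Here $\partial$ is differentiation and $\partial^{-1}$ is integration from $0$. We write
$$\tilde\phi(z)=\int e^{-zu}\phi(u)\,du,\qquad\langle z\rangle=1+|z|,\qquad\gamma_a(u)=\frac{u^{a-1}e^{-u}}{\Gamma(a)}\mathbf 1_{u>0}.$$

**Definition 2.1 (Minimum-Phase Classes).** The class $\mathcal L_a(R)$ consists of the densities $g$ on $(0,\infty)$ with $\int e^{u/R}g(u)\,du\le R$ and
$$|\tilde g(z)|\ge R^{-1}|1+z|^{-a}\qquad\text{for all }\operatorname{Re}z\ge0.$$
With $m=\lceil s-\beta\rceil$, the class $\mathcal S_{\beta,s}(R)$ consists of those $h\in\mathcal L_\beta(R)$ that can be written as
$$h=\sum_{j=0}^ma_j\gamma_{\beta+j}+\rho,\qquad|a_j|\le R,\qquad\int\langle t\rangle^{2s}|\tilde\rho(it)|^2dt\le R^2.$$

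Thus the signal density is an element of a Mellin–Sobolev ball plus finitely many endpoint terms with unknown coefficients. It behaves like $(x_*-x)^{\beta-1}$ near $x_*$. No smoothness is required of the error.

**Assumption 2.2 (Parameter Sets).** Let $p\ge-1$ be an integer, $\beta\ge1$, $b>1/2$, $s>\max(\beta,p)+1/2$ and $R\ge1$. The set $\Theta_{\rm O}$, respectively $\Theta_{\rm E}$, consists of all pairs of laws in regime (O), respectively (E), that satisfy (N$q$) and
$$h\in\mathcal S_{\beta,s}(R),\qquad g\in\mathcal L_b(R),\qquad x_oe^{1/R}\le x_*\le R,\qquad|\ln\varepsilon_*|\le R.$$

This assumption is in force throughout. Constants $c,C$ and those implied by $\lesssim$ are uniform over the parameter set and independent of $N$ and $M$.

**Example 2.3 (Members of the Classes).** Let $R$ be large enough.

(i) For $X\sim\mathrm{Beta}(2,3)$ we have $\tilde h(z)=24/((2+z)(3+z)(4+z))$. Hence $h\in\mathcal S_{3,s}(R)$ for any given $s>7/2$. For a Pareto error, $V$ is exponential and $g\in\mathcal L_1(R)$.

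(ii) Suppose that $e^{\eta u}g(u)$ is non-increasing for some $\eta>0$. It then equals $\pi((u,\infty])$ almost everywhere for a measure $\pi$, and
$$(z+\eta)\tilde g(z)=\int(1-e^{-(z+\eta)y})\,\pi(dy).$$
For $\operatorname{Re}z\ge0$ the real part is at least its value $\eta$ at $z=0$. Also $\tilde g(-\eta/2)\le2$. So $g\in\mathcal L_1(R)$, with $R$ depending only on $\eta$.

(iii) Passing from $Y$ to $1/Y$ covers signals bounded below and errors bounded above, because the proofs use only that $Q$ is $1/z$ or a polynomial of exact degree $p$. By (ii), this includes multiplicative censoring by an arbitrary unknown non-decreasing density on $(0,1]$.

### 2.3 The Mellin Transform and its Logarithm

**Notation 2.4 (Transforms and Constants).** Let $\mathrm M_X(z)=\mathbb EX^z=x_*^z\tilde h(z)$, and define $\mathrm M_\varepsilon$ and $\mathrm M_Y$ likewise. Their empirical versions are $\widehat{\mathrm M}_Y(z)=N^{-1}\sum_lY_l^z$ and $\widehat{\mathrm M}_\varepsilon(z)=M^{-1}\sum_l\varepsilon_l^z$. Put
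$$\nu=\beta+b,\qquad r=s-\beta,\qquad\alpha=s-p-\tfrac12,\qquad k=N^{\frac1{2(s+b)}}.$$
We will repeatedly use
$$r>\tfrac12,\qquad p+b+\tfrac12>0,\qquad N^{1/2}=k^{r+\nu},\qquad k^{-\alpha}=N^{-1/2}k^{p+b+1/2}.$$
Fix an even function $K\in C_c^\infty(-1,1)$ that equals one on $[-\frac12,\frac12]$.

**Lemma 2.5 (Preliminary Bounds for the Signal).**

(i) There is a constant $C_0$ with $\|h\|_\infty\le C_0$, $|\lambda|\le C_0$ and $|\mathrm M_X(1+it)|\le C_0\langle t\rangle^{-\beta}$.

(ii) There are real numbers $a_j'$ such that, for $x\ge1$,
$$\ln\mathrm M_X(x)=x\ln x_*-\beta\ln x+\sum_{j=0}^ma_j'x^{-j}+O(x^{-r-1/2}).$$

(iii) Let $z=1+it$ and $v(t)=(2\pi)^{-1}K(t/k)Q(z)x_o^{-z}\mathrm M_X(z)$. For each fixed integer $j\ge1$,
$$\Big|\int v\,dt-\lambda\Big|\lesssim k^{-\alpha},\qquad\Big|\int v\,z^j\,dt\Big|\lesssim1+k^{j-\alpha}\ln k.$$
These bounds hold for every cut-off $k\ge1$. For $p\ge0$ they also hold with $z=it$.

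## 3 Linear Functional Estimation – Opposite Orientation

### 3.1 Maximal Inequality

Choose $\delta\in(0,1/(16R)]$ such that $|\mathrm M_X-1|\le\frac12$ and $|\mathrm M_\varepsilon-1|\le\frac12$ on $\{|z|\le2\delta\}$, throughout $\Theta_{\rm O}$. Let $\Gamma$ be the imaginary axis, directed upwards, with $[-i\delta,i\delta]$ replaced by the half circle through $-\delta$. The origin lies to the right of $\Gamma$.

Let $\Psi_X$ and $\Psi_\varepsilon$ be the logarithms of $\mathrm M_X$ and $\mathrm M_\varepsilon$ that vanish at $0$. Then $\Psi_X$ is analytic on and to the right of $\Gamma$, and $\Psi_\varepsilon$ is analytic on and to the left of it. By Definition 2.1 their derivatives are $O(\langle z\rangle^\nu)$ there, so both functions are $O(\langle z\rangle^{\nu+1})$. On $\Gamma$, the sum $\Psi=\Psi_X+\Psi_\varepsilon$ is a logarithm of $\mathrm M_Y$, and $|\mathrm M_Y(\zeta)|\gtrsim\langle\zeta\rangle^{-\nu}$.

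Put $n=\lceil18\nu^2\rceil$, $T=k^{1+r/(2\nu)}$, $\Gamma_T=\Gamma\cap\{|\zeta|\le T\}$ and
$$\mathcal C\phi(z)=\frac1{2\pi i}\int_{\Gamma_T}\frac{\phi(\zeta)}{z-\zeta}\,d\zeta.$$
The next lemma shows that $\Psi$ determines both factors up to one and the same polynomial.

**Lemma 3.1 (Key Argument).** Let $N$ be so large that $T\ge4k$. There is a polynomial $P(z)=\sum_{j=0}^nP_jz^j$ such that, for $|z|\le2k$,
$$\mathcal C\Psi=\begin{cases}P+\Psi_X+B&\text{to the right of }\Gamma,\\ P-\Psi_\varepsilon+B&\text{to the left of }\Gamma,\end{cases}$$
where $B(0)=B'(0)=0$ and $|B(z)|\lesssim N^{-1}$.

*Proof of Lemma 3.1.* We use the identity
$$\frac1{z-\zeta}=\frac{z^{n+1}}{\zeta^{n+1}(z-\zeta)}-\sum_{j=0}^n\frac{z^j}{\zeta^{j+1}}.\tag{3.1}$$
The sum contributes a polynomial to $\mathcal C\Psi$. In the remaining integral, replace $\Gamma_T$ by $\Gamma$. The resulting error $B$ is $O(|z|^{n+1}T^{\nu-n})$. This is $O(N^{-1})$, because $n\ge\frac{2\nu}r(1+3\nu+\frac52r)$.

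For $\Psi_X$, close the contour to the right. The pole at $0$ gives minus the Taylor polynomial of $\Psi_X$ of degree $n$. The pole at $z$ gives $\Psi_X(z)$ if $z$ lies to the right of $\Gamma$.

For $\Psi_\varepsilon$, close the contour to the left. This gives $-\Psi_\varepsilon(z)$ if $z$ lies to the left of $\Gamma$, and zero otherwise. ∎

It remains to estimate $P$. The normalisation determines its coefficients of degree below $q$. The others can be read off far to the right, where $\Psi_X$ has a known form of expansion, or far to the left, where the error sample estimates $\Psi_\varepsilon$.

The functions $\ln\xi$ and $\xi^l$, $-m\le l\le n$, are linearly independent on $[1,2]$. Hence there are finitely many nodes $\xi_\iota\in[1,2]$ and weights $w_{j\iota}$ such that
$$\sum_\iota w_{j\iota}\xi_\iota^l=\mathbf 1_{j=l},\qquad\sum_\iota w_{j\iota}\ln\xi_\iota=0\qquad(1\le j\le n,\ -m\le l\le n).$$
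For real $a\ne0$ define $A_j^a\phi=a^{-j}\sum_\iota w_{j\iota}\phi(a\xi_\iota)$. Then $A_j^aP=P_j$, and Lemma 2.5(ii) gives
$$A_j^k\Psi_X=\mathbf 1_{j=1}\ln x_*+O(\tau_j),\qquad\tau_j:=k^{-r-j-1/2}=N^{-1/2}k^{\nu-j-1/2}.\tag{3.2}$$

If $M>N$, we discard the surplus errors. For $1\le M\le N$ put
$$\ell=\begin{cases}(N/M)^{1/(2\beta+b-1)},&b<2q,\\1,&b\ge2q,\end{cases}\qquad\sigma_j=M^{-1/2}\ell^{\,b/2-j}.$$
Then $\sigma_q^2=M^{-1}(M/N)^\theta$ and
$$N^{-1/2}\ell^{\,\nu-j-1/2}\le\sigma_j,\quad\text{with equality if }b<2q.\tag{3.3}$$
For $M=0$ put $\sigma_j=\infty$.

Let $L\ge1$ be the largest integer strictly below $\nu-\frac12$, and set $\mathcal J=\{j:q\le j\le L,\ \sigma_j<\tau_j\}$. If $\mathcal J$ contains some $j$, then (3.2) and (3.3) imply
$$\ell<k,\qquad\ell^b/M=\ell^{2j}\sigma_j^2\le k^{-2r-1}.\tag{3.4}$$

**Definition 3.2 (Factorisation Estimator).** If $\widehat{\mathrm M}_Y$ has a zero on $\Gamma_T$, set $\hat\lambda=0$. Otherwise let $\widehat\Psi$ be its continuous logarithm on $\Gamma_T$ that is real at $-\delta$, and put $\widehat F=\mathcal C\widehat\Psi$. Define $\widehat P(z)=\sum_{j=0}^n\widehat P_jz^j$ by $\widehat P_0=\widehat F(0)$ and
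$$\widehat P_j=\begin{cases}\widehat F'(0)-N^{-1}\sum_l\ln Y_l+\mu,&j=1,\ q=2,\\ A_j^{-\ell}(\widehat F+\ln\widehat{\mathrm M}_\varepsilon),&j\in\mathcal J,\\ A_j^k\widehat F-\mathbf 1_{j=1}\ln x_*,&j\ge q,\ j\notin\mathcal J.\end{cases}$$
For $z=1+it$ let $\widehat{\mathrm M}_X(z)=\exp(\widehat F(z)-\widehat P(z))$, replaced by zero if its modulus exceeds $3C_0\langle t\rangle^{-\beta}$. The estimator $\hat\lambda$ is the real part of
$$\frac1{2\pi}\int K(t/k)\,Q(z)\,x_o^{-z}\,\widehat{\mathrm M}_X(z)\,dt,$$
truncated to $[-C_0,C_0]$.

Let $\Omega$ be the event that $|\widehat{\mathrm M}_Y/\mathrm M_Y-1|\le\frac12$ on $\Gamma_T$ and, if $\mathcal J\ne\emptyset$, that $|\widehat{\mathrm M}_\varepsilon/\mathrm M_\varepsilon-1|\le\frac12$ at all points $-\ell\xi_\iota$. Write $\Delta=\widehat\Psi-\Psi$ and
$$\|Z\|_\Omega=(\mathbb E|Z|^4\mathbf 1_\Omega)^{1/4},\qquad\|\kappa\|_*^2=\int_\Gamma|\kappa(\zeta)|^2\langle\zeta\rangle^{2\nu}\langle\zeta/k\rangle^{2\nu+2}|d\zeta|.$$

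**Lemma 3.3 (Stochastic Errors).** We have $\mathbb P(\Omega^c)\lesssim N^{-1}$. For every deterministic $\kappa$ and every $j\in\mathcal J$,
$$\Big\|\int_{\Gamma_T}\kappa\,\Delta\,d\zeta\Big\|_\Omega\lesssim N^{-1/2}\|\kappa\|_*,\qquad\big\|A_j^{-\ell}(\ln\widehat{\mathrm M}_\varepsilon-\Psi_\varepsilon)\big\|_\Omega\lesssim\sigma_j.$$

**Theorem 3.4 (Maximal Inequality – Opposite Orientation).** Under Assumption 2.2, for all $N\ge1$ and $M\ge0$,
$$\sup_{\Theta_{\rm O}}\mathbb E|\hat\lambda-\lambda|^2\lesssim\mathcal R_{N,M}.$$

*Proof of Theorem 3.4.* Since $\mathcal R_{N,N}\le2k^{-2\alpha}$, we may assume $M\le N$. Since $\hat\lambda$ and $\lambda$ are bounded, we may take $N$ large and work on $\Omega$. Put $\psi=k^{-\alpha}+(\tau_q\wedge\sigma_q)$, so that $\psi^2\asymp\mathcal R_{N,M}$. Throughout, $z=1+it$ with $|t|\le k$.

**Step I: Decomposition.** Let $c_j=-(2\pi i)^{-1}\int_{\Gamma_T}\Delta(\zeta)\zeta^{-j-1}d\zeta$ be the Taylor coefficients of $\mathcal C\Delta$ at $0$, and set
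$$W(z)=\mathcal C\Delta(z)-\sum_{j=0}^Lc_jz^j-\sum_{j=L+1}^nz^jA_j^k\mathcal C\Delta.$$
By Lemma 3.1, $\widehat P_0-P_0=c_0$ and
$$D:=\widehat F-\widehat P-\Psi_X=W+B+\sum_{j=1}^nd_jz^j.$$
Using (3.2), the coefficients are
$$d_j=\begin{cases}N^{-1}\sum_l\ln Y_l-\mathbb E\ln Y,&j=1,\ q=2,\\ c_j-A_j^{-\ell}\mathcal C\Delta-A_j^{-\ell}(B+\ln\widehat{\mathrm M}_\varepsilon-\Psi_\varepsilon),&j\in\mathcal J,\\ c_j-A_j^k\mathcal C\Delta+O(\tau_j),&q\le j\le L,\ j\notin\mathcal J,\\ O(\tau_j),&j>L.\end{cases}$$

**Step II: The polynomial part.** Let $a=k$, or let $a=-\ell$ with $\mathcal J\ne\emptyset$. In both cases $1\le|a|\le k$. We have $c_j-A_j^a\mathcal C\Delta=(2\pi i)^{-1}\int_{\Gamma_T}\kappa_j^a\Delta\,d\zeta$, where
$$\kappa_j^a(\zeta)=-\zeta^{-j-1}-A_j^a\big[(\cdot-\zeta)^{-1}\big].$$
The nodes $a\xi_\iota$ have distance at least $|a|/2$ from $\Gamma$, so the last term is $O(|a|^{-j-1})$. For large $\zeta$ we apply $A_j^a$ to (3.1). Together these give
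$$|\kappa_j^a(\zeta)|\lesssim\begin{cases}|\zeta|^{-j-1},&|\zeta|\le4|a|,\\ |a|^{n+1-j}|\zeta|^{-n-2},&|\zeta|>4|a|.\end{cases}\tag{3.5}$$
For $j\le L$ it follows that $\|\kappa_j^a\|_*\lesssim|a|^{\nu-j-1/2}$. Lemma 3.3, (3.2) and (3.3) now yield $\|d_j\|_\Omega\lesssim\tau_j\wedge\sigma_j$ for $q\le j\le L$.

For $j>L$ we have $\tau_j\le N^{-1/2}\le k^{-\alpha}$. For $q=2$ we have $\|d_1\|_\Omega\lesssim N^{-1/2}\le\tau_1\wedge k^{-\alpha}$. Since $\tau_j$ and $\sigma_j$ are non-increasing in $j$, we conclude that
$$\|d_j\|_\Omega\lesssim\tau_j\wedge\psi\qquad(1\le j\le n).\tag{3.6}$$

**Step III: The Cauchy part.** We have $W(z)=(2\pi i)^{-1}\int_{\Gamma_T}G(z,\zeta)\Delta(\zeta)\,d\zeta$ with
$$G=\frac{z^{L+1}}{\zeta^{L+1}(z-\zeta)}-\sum_{j=L+1}^nz^jA_j^k\big[(\cdot-\zeta)^{-1}\big]=\frac{z^{n+1}}{\zeta^{n+1}(z-\zeta)}+\sum_{j=L+1}^nz^j\kappa_j^k(\zeta).$$
Use the first form for $|\zeta|\le4k$, and the second form with (3.5) otherwise. This gives $G=G_1+G_2$, where
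$$G_1=\frac{z^{L+1}\mathbf 1_{|\zeta|\le4k}}{\zeta^{L+1}(z-\zeta)},\qquad|G_2|\lesssim|z|^{L+1}k^{-L-2}\langle\zeta/k\rangle^{-n-2}.$$

Put $\nu_0=\nu-L-1\in(-\frac12,\frac12]$. Then
$$\|G_2(z,\cdot)\|_*\lesssim|z|^{L+1}k^{\nu_0-1/2}\lesssim|z|^\nu.$$
With $t'=\operatorname{Im}\zeta$ we have $|z-\zeta|\gtrsim\langle t-t'\rangle$ and $\langle t'\rangle^{\nu_0}\le\langle t\rangle^{\nu_0}\langle t-t'\rangle^{1/2}$. Hence $\|G_1(z,\cdot)\|_*\lesssim|z|^\nu\sqrt{\ln k}$, and Lemma 3.3 gives
$$\|W(z)\|_\Omega\lesssim N^{-1/2}|z|^\nu\sqrt{\ln k}.\tag{3.7}$$

For the integral against $v$ we need a sharper bound. Put $w(t)=v(t)z^{L+1}$, so that $|w(t)|\lesssim\langle t\rangle^{p+b-\nu_0}\mathbf 1_{|t|\le k}$. We bound the $\|\cdot\|_*$-norm of $\int v\,G\,dt$ in three parts.

- The part from $G_2$ is at most $C\|w\|_{L^1}k^{\nu_0-1/2}\lesssim k^{p+b+1/2}$.
- The part from $G_1$ on the half circle is at most $C\int|w|\langle t\rangle^{-1}dt\lesssim k^{p+b+1/2}$.
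- For $G_1$ on the axis, choose $\nu_1\in(-\frac12,\nu_0)$ with $\nu_0-\nu_1<p+b+\frac12$. By Lemma C.1 this part is at most $Ck^{\nu_0-\nu_1}\|\langle t\rangle^{\nu_1}w\|_{L^2}\lesssim k^{p+b+1/2}$.

Lemma 3.3 therefore yields
$$\Big\|\int v\,W\,dt\Big\|_\Omega\lesssim N^{-1/2}k^{p+b+1/2}=k^{-\alpha}.\tag{3.8}$$

**Step IV: Exponentiation.** We claim that
$$|\widehat{\mathrm M}_X-\mathrm M_X(1+D)|\lesssim\langle t\rangle^{-\beta}|D|^2.$$
If $|D|\le1$, the threshold is inactive and $\widehat{\mathrm M}_X=\mathrm M_Xe^D$. If $|D|>1$, the claim follows because both transforms are $O(\langle t\rangle^{-\beta})$. Consequently
$$\big(\mathbb E|\hat\lambda-\lambda|^2\mathbf 1_\Omega\big)^{1/2}\lesssim\Big|\int v\,dt-\lambda\Big|+\Big\|\int v\,D\,dt\Big\|_\Omega+\int_{-k}^k\langle t\rangle^{p-\beta}\|D(z)\|_\Omega^2\,dt.$$

The first term is $O(k^{-\alpha})$ by Lemma 2.5(iii).

In the second term, $W$ is controlled by (3.8), and $B$ contributes $O(N^{-1}k^{p+b+1/2})$. By Lemma 2.5(iii) and (3.6), each $d_j$ contributes $O(\psi+k^{j-\alpha}\tau_j\ln k)=O(\psi)$.

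In the third term, (3.7) shows that $W$ and $B$ contribute at most a constant times
$$N^{-1}k^{p-\beta+2\nu+1}\ln k=k^{-\alpha-(r-1/2)}\ln k\lesssim k^{-\alpha}.$$
The monomial $d_jz^j$ contributes $O(\psi)$ if $p-\beta+2j<-1$. Otherwise it contributes $O(\tau_j^2k^{p-\beta+2j+1}\ln k)=O(k^{-\alpha-r-1/2}\ln k)$. All three terms are thus $O(\psi)$. ∎

### 3.2 Lower Bound

The main construction moves a small bump across the endpoint, from the signal into the error. Its moments are matched so that the law of $Y$ barely changes.

Fix $x_*$, equal to its given value under (N1) and to $2x_o$ under (N2). Let $h_0$ and $g_0$ be Gamma densities with shapes $\beta$ and $b$ and common rate $\vartheta\ge1$. As $\vartheta\to\infty$, we have $\partial^jh_0(u_o)/h_0(u_o)\sim(-\vartheta)^j$. Since $Q(z)z^q$ is a non-zero polynomial, we can fix $\vartheta$ such that
$$Q(\partial)\partial^qh_0(u_o)\ne0.\tag{3.9}$$
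Take $\varepsilon_*=1$ under (N1). Under (N2), choose $\varepsilon_*$ such that $\mathbb E\ln\varepsilon=\mu$ when $g=g_0$.

Choose real functions $\varphi_\pm\in C_c^\infty(1,2)$ and $\varphi_0\in C_c^\infty(\mathbb R)$ with
$$\int(\pm u)^j\varphi_\pm(u)\,du=\mathbf 1_{j=q},\qquad\int u^j\varphi_0(u)\,du=0\qquad(0\le j\le n),$$
and $\int(it)^{p-\beta}\tilde\varphi_0(it)\,dt\ne0$. By injectivity of the Fourier transform, the last condition holds for some translate of any non-zero $\varphi_0$ with these vanishing moments. For a scale $a$ and an amplitude $d$ put
$$\omega_0(u)=da\,\varphi_0(a(u-u_o)),\qquad\omega_\pm(u)=da\,\varphi_\pm(au).$$
For a density $\phi$ write $\phi^\omega=\phi+\phi*\omega$.

**Lemma 3.5 (Perturbations).** There are constants $\bar a\ge1$, $\bar d>0$ and $R_0$ such that the following holds for $R\ge R_0$, $a\ge\bar a$ and $0<d\le\bar d\,a^{-r-1/2}$.

(i) For $\omega\in\{0,\omega_0,\omega_+,\omega_-\}$, the pairs $(h_0^\omega,g_0)$ and $(h_0,g_0^\omega)$ belong to the parameter set, in either regime. Moreover $|h_0*\omega|\le h_0/2$ and $|g_0*\omega|\le g_0/2$.

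(ii) Replacing $h_0$ by $h_0^{\omega_0}$ changes $\lambda$ by at least $c\,d\,a^{p-\beta+1}$. Replacing it by $h_0^{\omega_+}$ changes $\lambda$ by at least $c\,d\,a^{-q}$.

(iii) We have $\chi^2(g_0,g_0^{\omega_0})\lesssim d^2a^{1-2b}$ and $\chi^2(g_0,g_0^{\omega_\pm})\lesssim d^2$. If $b\ne2q$, the latter bound improves to $d^2a^{-(b\wedge2q)}$.

(iv) In either regime, the laws of $Y$ under $(h_0^{\omega_0},g_0)$ and $(h_0,g_0)$ have $\chi^2$-divergence $O(d^2a^{1-2\nu})$. In regime (O), the same holds for $(h_0^{\omega_+},g_0)$ and $(h_0,g_0^{\omega_-})$.

We use the two-point bound in the following form (Tsybakov, 2009, Theorem 2.2). Suppose that the single-observation divergences between two parameters satisfy $N\chi_Y^2+M\chi_\varepsilon^2\le C$. Then the minimax risk is at least $c(C)$ times the squared difference of their targets.

**Theorem 3.6 (Lower Bound – Opposite Orientation).** Under Assumption 2.2 let $R\ge R_0$, $N\ge1$ and $M\ge0$. Suppose that $b\ne2q$ or $M=0$. Then
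$$\inf_{\hat\lambda}\sup_{\Theta_{\rm O}}\mathbb E|\hat\lambda-\lambda|^2\gtrsim\mathcal R_{N,M},$$
where the infimum runs over all estimators based on both samples. The first term of $\mathcal R_{N,M}$ remains a lower bound when the error is known to have $g=g_0$.

*Proof of Theorem 3.6.* **Step I: The known-error term.** Compare $(h_0^{\omega_0},g_0)$ with $(h_0,g_0)$, taking $a=\bar ak$ and $d=\bar d\,a^{-r-1/2}$. By Lemma 3.5, $N\chi_Y^2\lesssim Nk^{-2r-2\nu}=1$, and the targets differ by at least $ck^{-\alpha}$. This argument is also valid in regime (E).

**Step II: Reduction.** If $\beta\le p+q+1$, then $\tau_q\le k^{-\alpha}$ and Step I suffices. Otherwise $\beta>q$, and hence $\theta<1$. For $M>N$ the second term of (1.2) is then at most $1/N\le k^{-2\alpha}$. So we may assume $M\le N$.

**Step III: Moving the bump.** Let $a'=k\wedge\ell$ if $M\ge1$ and $b<2q$, and let $a'=k$ otherwise. Compare $(h_0^{\omega_+},g_0)$ with $(h_0,g_0^{\omega_-})$, taking
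$$a=\bar aa',\qquad d=c_1(\tau_q\wedge\sigma_q)(a')^q.$$
Since $a'\le k$, the condition $d\le\bar d\,a^{-r-1/2}$ holds for a small constant $c_1$.

By (3.2) and (3.3), the number $N^{-1/2}(a')^{\nu-q-1/2}$ equals $\tau_q$ or $\sigma_q$. Hence $N\chi_Y^2\lesssim Nd^2a^{1-2\nu}\lesssim1$. For $M\ge1$ we also have
$$M\chi_\varepsilon^2\lesssim M\sigma_q^2(a')^{(2q-b)_+}\le1.$$
The targets differ by at least $c(\tau_q\wedge\sigma_q)$, which gives the second term of (1.2). ∎

**Corollary 3.7 (Required Size of the Error Sample).** Under the conditions of Theorem 3.6, let $M=M(N)$ and $N\to\infty$. The minimax risk over $\Theta_{\rm O}$ has the known-error order $N^{-\frac{2(s-p)-1}{2(s+b)}}$ for every choice of $M$, including $M=0$, if $\beta\le p+q+1$. If $\beta>p+q+1$, it has this order if and only if
$$M\gtrsim N^{1-\frac{2(p+b)+1}{2(s+b)(1-\theta)}}.$$

*Proof of Corollary 3.7.* In the first case $\tau_q\le k^{-\alpha}$. In the second, $\tau_q/k^{-\alpha}\to\infty$ and $\theta<1$. The condition is then $M^{-1}(M/N)^\theta\lesssim k^{-2\alpha}$, that is, $(N/M)^{1-\theta}\lesssim k^{2(p+b)+1}$. ∎

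**Remark 3.8 (Zeros in the Half-Plane).** A lower bound for $|\tilde h|$ on the imaginary axis alone does not suffice. For $l=1,2$ and small $d>0$, let $\Pi_l(z)=1-dz+ldz^2$ and
$$\tilde h_l(z)=\Pi_l(z)(1+z)^{-\beta-2},\qquad\tilde g_l(z)=\Pi_{3-l}(-z)(1+z)^{-b-2}.$$
Each inverse transform is a Gamma density times a quadratic polynomial. The polynomial has leading coefficient bounded away from zero, linear coefficient $O(d)$ and constant coefficient at least $d$. It is therefore positive.

The two pairs have different signals, but the same endpoints, the same $\mathbb E\ln\varepsilon$ and the same law of $Y$. For large $R$, the only requirement they violate is that $\tilde h_l$ has two zeros in $\operatorname{Re}z>0$.

## 4 Linear Functional Estimation – Equal Orientation

Reflection does not change $|\mathrm M_\varepsilon(it)|$. It does allow a perturbation to pass from the signal to the error without affecting $Y$ at all. Put
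$$\mathcal R'_{N,M}=N^{-\frac{2(s-p)-1}{2(s+b)}}+(M+1)^{-\left(1\wedge\frac{2(s-p)-1}{2(s-\beta+b)}\right)}.$$

**Theorem 4.1 (Risk Bounds – Equal Orientation).** Let Assumption 2.2 hold.

(i) For $R\ge R_0$ and all $N\ge1$, $M\ge0$, the minimax risk over $\Theta_{\rm E}$ is at least $c\,\mathcal R'_{N,M}$. If $b\ge1$, this remains true under the restriction $\|g\|_\infty\le R$, after enlarging $R_0$.

(ii) Let $p\ge0$, $\beta\ne p+b+\frac12$ and $M\ge1$. There is an estimator with risk $O(\mathcal R'_{N,M})$, uniformly over the signals of Assumption 2.2 and all errors for which $|\mathrm M_\varepsilon(it)|\ge R^{-1}\langle t\rangle^{-b}$ and the density of $\ln\varepsilon$ is bounded by $R$.

When both parts apply, reflected minimum-phase errors are thus as hard as arbitrary ordinary smooth errors with a bounded log-scale density.

*Proof of Theorem 4.1.* (i) The term in $N$ comes from Step I of the proof of Theorem 3.6. In regime (E), the pairs $(h_0^\omega,g_0)$ and $(h_0,g_0^\omega)$ give the same law of $U+V$, hence of $Y$. We apply Lemma 3.5 twice.

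With $\omega=\omega_+$, $a=\bar a$ and $d=c_1(M+1)^{-1/2}$, we get the bound $c/(M+1)$. With $\omega=\omega_0$, $a=\bar a(M+1)^{1/(2r+2b)}$ and $d=\bar d\,a^{-r-1/2}$, we have $M\chi^2_\varepsilon\lesssim1$ and get $c(M+1)^{-\alpha/(r+b)}$. For $b\ge1$ all these error densities are uniformly bounded.

(ii) We use the thresholded quotient with a smooth cut-off at $a=k\wedge M^{1/(2r+2b)}$. With all transforms evaluated at $it$, take the real part of
$$\frac1{2\pi}\int K(t/a)Q(it)x_o^{-it}Z(t)\,dt,\qquad Z=\frac{\widehat{\mathrm M}_Y}{\widehat{\mathrm M}_\varepsilon}\mathbf 1\Big\{|\widehat{\mathrm M}_\varepsilon|\ge\frac{\langle t\rangle^{-b}}{2R}\Big\}.$$
Put $\eta=\widehat{\mathrm M}_Y/\mathrm M_Y-1$, $\eta'=\widehat{\mathrm M}_\varepsilon/\mathrm M_\varepsilon-1$ and $\bar\eta=\langle t\rangle^b|\widehat{\mathrm M}_\varepsilon-\mathrm M_\varepsilon|\ge|\eta'|/R$. Then
$$|Z-\mathrm M_X(1+\eta-\eta')|\lesssim|\mathrm M_X|(|\eta|^2+\bar\eta^2).$$
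For $|\eta'|\le\frac12$ this is Taylor's formula. Otherwise it follows from $\bar\eta\ge1/(2R)$ and $|Z|\le4R|\mathrm M_X||1+\eta|\bar\eta$.

By Definition 2.1, $\int_j^{j+1}|\mathrm M_X(it)|^2dt\lesssim\langle j\rangle^{-2\beta}$ for all integers $j$. Both $a^{2\nu}/N$ and $a^{2b}/M$ are at most $a^{-2r}$. The bias is $O(a^{-\alpha})$ by Lemma 2.5(iii). By Plancherel's identity and the boundedness of the log-scale densities, the two linear terms have total variance
$$O\Big(\frac{a^{2(p+b)+1}}N+\frac{1+a^{2(p+b-\beta)+1}}M\Big)=O(a^{-2\alpha}+M^{-1}).$$
The remainder has $L^2(\mathbb P)$-norm at most a constant times
$$\int_{-a}^a\langle t\rangle^p|\mathrm M_X|\Big(\frac{\langle t\rangle^{2\nu}}N+\frac{\langle t\rangle^{2b}}M\Big)dt\lesssim\big(a^{p-\beta+1-2r}+M^{-1}\big)\ln(2a)\lesssim a^{-\alpha}+M^{-1/2}.$$
Since $a^{-2\alpha}+M^{-1}\asymp\mathcal R'_{N,M}$, the claim follows. ∎

## 5 The Beta–Pareto Example

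**Illustration 5.1 (Rates of Convergence).** Table 1 takes $b=1$ and $s>\beta+\frac12$. The rows with $\beta=3$ describe classes containing the ordinary smooth simulation design of Johannes and Siebel (2026). The rows with $\beta=1$ describe signal densities that jump at their endpoint. "None" means that the additional term is dominated by the known-error term for every $M\ge0$.

| $\beta$ | Target | Normalisation | Known-error term | Additional term in (O), exact | Additional term in (E), lower bound |
|---|---|---|---|---|---|
| 1 | $f(x_o)$ | either | $N^{-\frac{2s-1}{2s+2}}$ | none | $(M+1)^{-\frac{2s-1}{2s}}$ |
| 1 | $S^X(x_o)$ | either | $N^{-\frac{2s+1}{2s+2}}$ | none | $(M+1)^{-1}$ |
| 3 | $f(x_o)$ | (N2) | $N^{-\frac{2s-1}{2s+2}}$ | none | $(M+1)^{-1}$ |
| 3 | $S^X(x_o)$ | (N2) | $N^{-\frac{2s+1}{2s+2}}$ | $N^{-\frac{2s-1}{2s+2}}\wedge(NM)^{-1/2}$ | $(M+1)^{-1}$ |
| 3 | $f(x_o)$ | (N1) | $N^{-\frac{2s-1}{2s+2}}$ | $N^{-\frac{2s-3}{2s+2}}\wedge N^{-1/6}M^{-5/6}$ | $(M+1)^{-1}$ |

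**Table 1.** Orders of the minimax mean squared error for $b=1$.

The $\mathrm{Beta}(2,3)$ density has global Mellin–Sobolev smoothness $s$ only for $s<5/2$. For the density, (1.1) therefore gives at best roughly $N^{-4/7}+M^{-1}$. Our better exponent in $N$ comes merely from separating the endpoint terms and using a smooth cut-off. The reduction of the term in $M$ is due to the factorisation, and Theorem 3.6 shows that it cannot be reduced further on these classes.

## A Proofs of Section 2

*Proof of Lemma 2.5.* The function $\rho$ is integrable and vanishes on $(-\infty,0)$, so $\tilde\rho$ is bounded and analytic on $\operatorname{Re}z>0$. For $y>0$, the function $(1+z)^s(1+yz)^{-s-1}\tilde\rho(z)$ lies in the Hardy space $H^2$ of this half-plane, and its boundary norm is at most $R$. Letting $y\to0$ gives, for $x>0$,
$$\int\langle t\rangle^{2s}|\tilde\rho(x+it)|^2dt\lesssim1,\qquad|\tilde\rho(x+it)|\lesssim|1+x+it|^{-s}x^{-1/2}.\tag{A.1}$$

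(i) This follows from (A.1), $\tilde\gamma_a(z)=(1+z)^{-a}$, the Sobolev embedding, $\beta\ge1$ and $1/R\le u_o\le C$.

(ii) By (A.1),
$$x^\beta\tilde h(x)=\sum_{j=0}^ma_jx^{-j}(1+1/x)^{-\beta-j}+O(x^{-r-1/2}).$$
The lower bound on $\tilde h$ forces $a_0\ge1/R$. For large $x$, take logarithms and expand in $1/x$ to order $m$, noting that $m+1\ge r+\frac12$. On a bounded range of $x\ge1$, all terms are bounded.

(iii) We have $x_o^{-z}\mathrm M_X(z)=e^{u_oz}\tilde h(z)$. For the part coming from $\rho$, both bounds follow from Laplace inversion, (A.1) and the Cauchy–Schwarz inequality.

For an endpoint term put $\phi(z)=Q(z)z^j(1+z)^{-\beta-l}$, where $j\ge0$. For large $J$, integrating by parts $J$ times gives
$$\int K(t/k)\phi(z)e^{u_oz}dt=(-u_o)^{-J}\int\phi^{(J)}(z)e^{u_oz}dt+O(k^{p+j-\beta+1-J}).$$
The function $(-1)^J\phi^{(J)}$ is the Laplace transform of $u^JQ(\partial)\partial^j\gamma_{\beta+l}(u)$. So the first term on the right equals $2\pi Q(\partial)\partial^j\gamma_{\beta+l}(u_o)$, which is bounded. For $p\ge0$, $Q$ has no pole, and the same argument applies to $z=it$. ∎

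## B Proofs of Section 3

*Proof of Lemma 3.3.* **Step I: The event for the $Y$-sample.** For $|\zeta|\le2\delta$ we have $\mathbb E|Y^\zeta|^8\lesssim1$. Cauchy's formula on $|\zeta|=2\delta$ gives
$$\mathbb E\sup_{|\zeta|=\delta}|\widehat{\mathrm M}_Y-\mathrm M_Y|^2\lesssim N^{-1},$$
and Markov's inequality handles the half circle.

On the rest of $\Gamma_T$ we have $|\mathrm M_Y|\gtrsim T^{-\nu}$. Outside an event of probability $O(N^{-1})$, the mean of the $|\ln Y_l|$ is bounded by a constant. The function $\widehat{\mathrm M}_Y-\mathrm M_Y$ is then Lipschitz on the axis with a bounded constant. Hoeffding's inequality on a grid of $O(T^{\nu+1})$ points bounds the remaining probability by $CT^{\nu+1}\exp(-cNT^{-2\nu})$. This is $O(N^{-1})$, since $NT^{-2\nu}=k^r$.

**Step II: The error sample.** Suppose that $\mathcal J\ne\emptyset$ and let $x=\ell\xi_\iota$. The ratio $\widehat{\mathrm M}_\varepsilon(-x)/\mathrm M_\varepsilon(-x)$ is a mean of $M$ copies of $e^{-xV}/\tilde g(x)$. These variables have expectation one and take values in $[0,C\ell^b]$.

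By Bernstein's inequality and (3.4), the ratio leaves $[\frac12,\frac32]$ with probability at most $2\exp(-ck^{2r+1})$. Its fourth central moment is $O((\ell^b/M)^2)$. The logarithm is Lipschitz on $[\frac12,\frac32]$, so the bound $C\ell^{-j}(\ell^b/M)^{1/2}=C\sigma_j$ follows.

**Step III: Integrals of $\Delta$.** Put $\eta=\widehat{\mathrm M}_Y/\mathrm M_Y-1$. On $\Omega$, $\Delta$ is the principal logarithm of $1+\eta$, so $|\Delta-\eta|\le|\eta|^2$. The Marcinkiewicz–Zygmund inequality gives $(\mathbb E|\eta(\zeta)|^8)^{1/8}\lesssim N^{-1/2}\langle\zeta\rangle^\nu$. By the Minkowski and Cauchy–Schwarz inequalities, the quadratic part contributes at most a constant times
$$N^{-1}\int_\Gamma|\kappa|\langle\zeta\rangle^{2\nu}|d\zeta|\lesssim N^{-1}k^{\nu+1/2}\|\kappa\|_*\le N^{-1/2}\|\kappa\|_*.$$
The same two inequalities handle the linear part on the half circle.

On the axis, the linear part is a centred mean of $N$ copies of $Z=\int\phi(t)Y^{it}dt$. Here $\phi$ is supported in $[-T,T]$ and $\|\phi\|_{L^2}\lesssim\|\kappa\|_*$. The density of $\ln Y$ is bounded by $C_0$, so Plancherel's identity gives $\mathbb E|Z|^2\lesssim\|\phi\|_{L^2}^2$, as in Johannes and Siebel (2026, Lemma 2.2). Also $|Z|^2\le2T\|\phi\|_{L^2}^2$ and $T\le N$. The fourth moment of the centred mean is therefore at most
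$$C\big(N^{-2}(\mathbb E|Z|^2)^2+N^{-3}\mathbb E|Z|^4\big)\lesssim N^{-2}\|\kappa\|_*^4.\qquad∎$$

*Proof of Lemma 3.5.* (i) Let $\phi\in\{h_0,g_0\}$. For large $\bar a$, the function $\omega_0$ is supported in $[u_o/2,2u_o]$. It is bounded by $Cda\le C\bar d$, since $r>\frac12$. As $\int_{u_o/2}^{2u_o}\phi(u-y)\,dy\lesssim\phi(u)$, we obtain $|\phi*\omega_0|\le C\bar d\,\phi$.

For the other two perturbations we have
$$|\phi*\omega_\pm(u)|\lesssim d\,\phi(u)\big(a^{-q}+(1+au)^{-q}\big).\tag{B.1}$$
Indeed, the left side vanishes for $u\le1/a$. For $1/a\le u\le4/a$ it is at most $Cda\int_0^{3/a}\phi\lesssim d\,\phi(u)$. For $u\ge4/a$, use Taylor's formula, the vanishing moments of order below $q$, and $|\phi^{(q)}(u)|\lesssim(1+u^{-q})\phi(u)$.

Thus $|\phi*\omega|\le\phi/2$ for small $\bar d$, which gives positivity and the exponential moment bound. Each $\omega$ has integral zero. For $q=2$ its first moment vanishes as well, so the normalisation is preserved.

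On $\operatorname{Re}z\ge0$ the transform of $\phi^\omega$ is $\tilde\phi(1+\tilde\omega)$, and $|\tilde\omega|\le Cd\le\frac12$. This gives the lower bounds of Definition 2.1. Expanding $\tilde h_0(z)=(1+z/\vartheta)^{-\beta}$ in powers of $1/(1+z)$ shows that $h_0\in\mathcal S_{\beta,s}(R)$ for large $R$. The perturbation can be absorbed into $\rho$, because
$$\|\langle t\rangle^s\tilde h_0(it)\tilde\omega(it)\|_{L^2}\lesssim d\,a^{r+1/2}\le\bar d.$$

(ii) For $\omega_0$ the change in $\lambda$ is
$$\frac d{2\pi}\int Q(z)\tilde h_0(z)\tilde\varphi_0(z/a)\,dt,\qquad z=1+it.$$
Substitute $t=at'$. The function $\tilde\varphi_0$ vanishes to order $n+1$ at zero and decays rapidly along vertical lines. By dominated convergence, the change divided by $d\,a^{p-\beta+1}$ tends to a non-zero multiple of $\int(it')^{p-\beta}\tilde\varphi_0(it')\,dt'$ as $a\to\infty$.

For $\omega_+$, Taylor's formula gives the change
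$$d\int[Q(\partial)h_0](u_o-y/a)\,\varphi_+(y)\,dy=d(-a)^{-q}\Big(\frac{Q(\partial)\partial^qh_0(u_o)}{q!}+O(a^{-1})\Big).$$
Now use (3.9) and enlarge $\bar a$.

(iii), (iv) The bounds for $g_0^{\omega_\pm}$ follow from (B.1), since $\int g_0(u)(1+au)^{-2q}du\lesssim a^{-(b\wedge2q)}$ for $b\ne2q$.

In each remaining case, let $\phi$ be the difference of the two densities on the logarithmic scale. Both densities are at least $c\,e^{-3\vartheta|u|/2}$ on the support of $\phi$. For $U-V$ this holds on the whole line. For $V$ and $U+V$ it holds because the support lies in $[u_o/2,\infty)$. Plancherel's identity gives
$$\chi^2\lesssim\sum_\pm\int|\tilde\phi(\pm\tfrac34\vartheta+it)|^2dt.$$
The transform $\tilde\phi$ equals the unperturbed transform multiplied by
$$d\,e^{-u_oz}\tilde\varphi_0(z/a)\qquad\text{or}\qquad d\big(\tilde\varphi_+(z/a)-\tilde\varphi_-(-z/a)\big).$$
By the moment conditions, either factor is $O(d\,(1\wedge\langle t\rangle/a)^{n+1})$ on the two lines. The unperturbed transform is $O(\langle t\rangle^{-b})$ in (iii) and $O(\langle t\rangle^{-\nu})$ in (iv). Integration yields $d^2a^{1-2b}$ and $d^2a^{1-2\nu}$, respectively. ∎

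## C A Weighted Inequality

The following bound is classical. We include the short proof.

**Lemma C.1 (Weighted Cauchy Integral).** For $|\nu_1|<\frac12$,
$$\int\langle t'\rangle^{2\nu_1}\Big|\int\frac{w(t)\,dt}{1+i(t-t')}\Big|^2dt'\le C(\nu_1)\int\langle t\rangle^{2\nu_1}|w(t)|^2dt.$$

*Proof of Lemma C.1.* Put $x=\langle t\rangle$ and $y=\langle t'\rangle$. We must show that the kernel $(y/x)^{\nu_1}/(1+i(t-t'))$ is bounded on $L^2$. Without the factor $(y/x)^{\nu_1}$ this follows from Plancherel's identity, since $1/(1+it)$ is the Fourier transform of a bounded function.

The difference of the two kernels is dominated by $H(x,y)=|(y/x)^{\nu_1}-1|/|y-x|$. A non-negative kernel that is homogeneous of degree $-1$ is bounded on $L^2(0,\infty)$ whenever $\int_0^\infty H(1,y)y^{-1/2}dy<\infty$ (Hardy et al., 1952, Theorem 319). This integral is finite for $|\nu_1|<\frac12$. Apply this to each of the four sign combinations of $(t,t')$. ∎
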